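# An Alon–Boppana theorem for output bodies of quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovitz and Wu use tools from the theory of near-Ramanujan graphs to build permutation channels whose outputs lie close to the free-compression body $\mathcal K_{k,t}$. We ask whether any channel can have a substantially smaller output body. For fixed $t$ and large output dimension $k$, we show that none can.

Let $W\subseteq\mathbb C^k\otimes\mathbb C^d$ have dimension $tkd$, with $d$ arbitrary. The convex hull of the unitary conjugates of its reduced states contains every state $\sigma$ with
$$\operatorname{Tr}\sqrt\sigma\ \ge\ \sqrt{k(1-t)}+C,$$
where $C$ is an absolute constant. The same inequality with $C=0$ defines $\mathcal K_{k,t}$, and $C$ cannot be replaced by $o(1)$.

We also prove an explicit finite-dimensional bound on Schmidt coefficients and a rigidity theorem: as $k\to\infty$ with $t$ fixed, a subspace whose outputs approach $\mathcal K_{k,t}$ is asymptotically free from random coordinate projections. Finally, the free entropy deficit is optimal to leading order when $k^{-2}\ll t\ll k^{-1}$ or $t\gg k^{-1}$.

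## 1 Introduction

A large subspace of a bipartite Hilbert space cannot consist of maximally entangled vectors alone, but a random one comes close. Let $W\subseteq\mathbb C^k\otimes\mathbb C^d$ have dimension $tkd$. Discarding the second factor defines a channel with input space $W$, and its *output body* $\mathcal O_W$ is the set of all its output states. The smaller this body is around $I_k/k$, the more entangled the subspace.

Hayden, Leung, and Winter showed that random subspaces are highly entangled [1], and estimates of this kind underlie the failure of additivity of the minimum output entropy [2, 3]. Belinschi, Collins, and Nechita identified the limit. For Haar-random $W$ and $d\to\infty$, the output body converges to
$$\mathcal K_{k,t}=\Big\{\rho\in\mathcal D_k:\ \operatorname{Tr}\sqrt\rho\ge\sqrt{k(1-t)}\Big\},\tag{1.1}$$
the set of states whose squared fidelity with $I_k/k$ is at least $1-t$ [4–7].

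Lovitz and Wu [7] reach the same body with tuples of permutations, either random [8] or deterministic [9]. They call a tuple *$\varepsilon$-admissible* if every output of its channel lies within trace-norm distance $\varepsilon$ of $\mathcal K_{k,t}$. Later constructions and larger violations of additivity appear in [10–12].

Admissibility is a one-sided comparison with a free limit, like the near-Ramanujan property of a graph. For graphs, two theorems explain why this is the right comparison. The Alon–Boppana bound says that no large graph does better than the tree [13], and a graph that does as well must look locally like the tree [14]. This suggests the following question.

> *Can a well-chosen tuple, or any channel at all, have a substantially smaller output body than the free limit? If not, does admissibility force freeness?*

The general converse bounds that we know of do not reach (1.1). Cubitt, Montanaro, and Winter determined when a subspace must contain a vector of given Schmidt rank [15]. Johnston and Kribs bounded the largest weight that a unit vector of $W$ can place on its top $j$ Schmidt coefficients [16, Theorem 4.15]. For $j/k\to u<1-t$ and $d/k\to\infty$, their two lower bounds tend to $u/(1-t)$ and $t+u-tu$. The free value is larger:
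$$z_+(u)=\big(\sqrt{t(1-u)}+\sqrt{u(1-t)}\big)^2 .\tag{1.2}$$
The best minimum entropy at a given dimension was studied from the existence side in [1, 17]. The Alon–Boppana bound for quantum expanders [18] concerns a different quantity, the second eigenvalue of a channel.

Write $\widehat{\mathcal O}_W$ for the convex hull of all unitary conjugates of $\mathcal O_W$. Our main result is the following.

**Theorem 1.1 (Main result, informal).** *There is an absolute constant $C$ such that the following hold for all $k\ge2$, all $d\geq 1$, and every nonzero subspace $W$ of dimension $tkd$.*

1. *The body $\widehat{\mathcal O}_W$ contains every state with $\operatorname{Tr}\sqrt\sigma\ge\sqrt{k(1-t)}+C$. Every point of $\mathcal K_{k,t}$ lies within trace-norm distance $C/(t\sqrt k)$ of $\widehat{\mathcal O}_W$. The order $k^{-1/2}$ cannot be improved in general.*
2. *For integers $1\le n\le kt$ and $1\le j\le k$, some unit vector of $W$ has weight on its top $j$ Schmidt coefficients at least the largest zero of $\frac{d^{k-n}}{dz^{k-n}}\big[z^{k-j}(z-1)^j\big]$.*
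3. *Let $k\to\infty$, with $t$ tending to a limit in $(0,1)$ and with admissibility error tending to zero. Then the projection onto $W$ is asymptotically free from a uniformly random coordinate projection on $\mathbb C^k$ of proportional rank.*
4. *Let $k\to\infty$, with $k^{-2}\ll t\ll k^{-1}$ or $t\gg k^{-1}$. Then the deficit $\log k-H_{\min}$ of $W$ is at least $1-o(1)$ times that of the free limit.*

In particular, (1.2) is the correct constant in the problem studied in [16]. For $t=1/2$ and $u=1/4$, the lower bound rises from $0.625$ to $0.933\ldots$, and random subspaces attain it as $d\to\infty$.

### 1.1 The channels and the comparison

We make no assumption on how $W$ is constructed. The theorem applies to the channels of [7] for every tuple of permutations, and to channels with infinite-dimensional tracial input. Unitary conjugation is needed in the statement because all outputs may be supported on one subspace of $\mathbb C^k$.

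The hull $\widehat{\mathcal O}_W$ has an operational meaning. It consists of the reduced states of those pure states that can be converted with certainty into a state of $W$ by local operations and classical communication (LOCC).

Thus a pure state on $\mathbb C^k\otimes\mathbb C^k$ whose fidelity with a maximally entangled state is at least $1-t+O(k^{-1/2})$ can be converted into *every* subspace of relative dimension $t$. For a random subspace with $d\to\infty$, fidelity $1-t-o(1)$ is necessary.

### 1.2 Overview of the methods

Compress a diagonal observable $\operatorname{diag}(b)$ to $W$, and let $\mathsf D(b)$ be the $d$-th root of the determinant of the compression. Where the compression is positive definite, $\mathsf D$ is positive, homogeneous of degree $kt$, and concave in each coordinate separately. Parts 1–3 of the theorem use only these properties and the regularity of $\mathsf D$, which is why $d$ does not appear.

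These properties make $\mathsf D$ a positive supersolution for the Markov chain that resamples one coordinate of $b$ from a distribution of mean zero. A positive supersolution bounds a Dirichlet eigenvalue of the chain. Testing that bound with a suitable function produces the quantity $\operatorname{Tr}\sqrt\sigma$.

Several of these ideas have precedents.

- Concavity of a $d$-th root of this kind is familiar from Gurvits' work on stable polynomials [19].
- For $d=1$, part 2 follows from the Cauchy–Binet formula, and its polynomial is an expected characteristic polynomial of the kind used in [20]. Optimality of the free law among frames, again the case $d=1$, was suggested in [21].
- Comparing with a Dirichlet eigenvalue on a Hamming ball is the method by which [22, 23] derive the linear programming bound for codes [24].

Our contribution is to connect this method with output bodies, to treat all spectra with a bounded error, and to analyze the case of equality.

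### 1.3 Discussion and organization

Three questions remain open.

- **The best constant.** We show that $C\ge1/\sqrt2$ is necessary. Our proof gives a large value, which we do not compute. For small $k$, part 2 is the useful statement.
- **Removing the convex hull.** We do not know whether each spectrum in $\mathcal K_{k,t}$ is approximately majorized by the Schmidt vector of a single element of $W$, uniformly in $d$.
- **Entropy at $t\asymp1/k$.** Part 4 leaves out this regime, and we do not know whether the free deficit is optimal there.

Section 2 collects the results that we quote. Section 3 introduces the determinant and proves part 2. Sections 4, 5, and 6 prove parts 1, 3, and 4, respectively.

## 2 Preliminaries

Throughout, $k\ge2$, logarithms are natural, $\operatorname{tr}_k=\frac1k\operatorname{Tr}$, and $\mathcal D_k$ is the set of density matrices in $M_k$. For $J\subseteq[k]$, put $E_J=\sum_{i\in J}E_{ii}$.

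### 2.1 Channels defined by a projection

Let $(\mathcal N,\tau)$ be a tracial von Neumann algebra, and let $P\in M_k\otimes\mathcal N$ be a nonzero projection. Put
$$T=\operatorname{Tr}\otimes\tau,\qquad t=T(P)/k,\qquad\Gamma(A)=P(A\otimes1)P .$$
We call $t$ the *relative dimension* of $P$. Spectra, inverses, and logarithms of $\Gamma(A)$ are taken in the corner $P(M_k\otimes\mathcal N)P$.

The output body $\mathcal O_P\subseteq\mathcal D_k$ is the image of the full state space of this corner under the dual of $\Gamma$. Its support function is
$$h_P(A)=\max_{\rho\in\mathcal O_P}\operatorname{Tr}(A\rho)=\lambda_{\max}(\Gamma(A)),\qquad A=A^*.$$
We write $H_{\min}(P)$ for the least entropy on $\mathcal O_P$. The hull $\widehat{\mathcal O}_P$ is compact and convex, with support function $\max_Uh_P(UAU^*)$. A subspace $W$ corresponds to $\mathcal N=M_d$ and $W=\operatorname{ran}P$.

### 2.2 The free-compression channel

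Let $h_{k,t}$ be the support function of $\mathcal K_{k,t}$, and let $H^*(k,t)$ be the least entropy on $\mathcal K_{k,t}$. Following [7], define
$$\operatorname{err}(P)=\sup_{A=A^*,\ \|A\|\le1}\big(h_P(A)-h_{k,t}(A)\big).$$
By duality, this is the largest trace-norm distance from a point of $\mathcal O_P$ to $\mathcal K_{k,t}$. We use three known facts.

**(F1)** If $P$ is free from $M_k\otimes 1$, then $\mathcal O_P=\mathcal K_{k,t}$. For a projection $Q$ of rank $j$ with $0<j/k<1-t$, one has $h_{k,t}(Q)=z_+(j/k)$. The entropy $H^*(k,t)$ is attained at the spectrum $(a,\frac{1-a}{k-1},\dots,\frac{1-a}{k-1})$, where $a=h_{k,t}(E_{11})$. See [4, 5], and [7] for the form (1.1).

**(F2)** For fixed $k$, Haar-random subspaces with relative dimension tending to $t\in(0,1)$ satisfy $\operatorname{err}\to0$ almost surely as $d\to\infty$ [4, 6]. For rational $t$, the random permutation channels of [7] satisfy this in probability, and the deterministic ones achieve any prescribed positive error.

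**(F3)** Let $p,q$ be free projections with traces $\varphi(p)=t$ and $\varphi(q)=u$, where $0<u<1-t$. Define
$$z_-(u)=\big(\sqrt{t(1-u)}-\sqrt{u(1-t)}\big)^2,\qquad G_\pm(u,z)=\frac{z-u+t-2tz\pm\sqrt{(z-z_+)(z-z_-)}}{2z(1-z)}.$$
For $z_+(u)<z<1$, one has $\varphi\big((zp-pqp)^{-1}\big)=G_-(u,z)$, with the inverse taken in the corner of $p$ [25]. The numbers $G_\pm$ are the roots in $G$ of
$$z(1-z)G^2-(z-u+t-2tz)G+t(1-t).\tag{2.1}$$

### 2.3 Concentration and entanglement transformations

**(F4)** There is an absolute $c_0>0$ with the following property. If $f:U(k)\to\mathbb R$ is $2$-Lipschitz for the Hilbert–Schmidt norm, then $\Pr\{f\ge\mathbb Ef+s\}\le e^{-c_0ks^2}$ under Haar measure, for all $s>0$ [26].

**(F5)** A pure state with Schmidt vector $\lambda$ can be converted by LOCC into an ensemble $\{p_a,\phi_a\}$ of pure states if and only if $\lambda$ is majorized by $\sum_ap_a\lambda^\downarrow(\phi_a)$ [27].

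## 3 The determinant of a channel and an exact bound

### 3.1 Concavity in each coordinate

For $b\in\mathbb R^k$, write $\Gamma(b)=\Gamma(\operatorname{diag}b)$. Let $\mathcal P$ be the set of $b$ for which $\Gamma(b)$ is positive and invertible. This is an open convex cone, and it is stable under increasing any coordinate.

For $b\in\mathcal P$, define
$$\mathsf D(b)=\exp T\big(\log\Gamma(b)\big),\qquad R=\Gamma(b)^{-1},\qquad g_i(b)=\tau(R_{ii}).$$
Here $R=PRP$ is viewed as a $k\times k$ matrix over $\mathcal N$. Let $b^{i\to y}$ denote $b$ with its $i$-th coordinate replaced by $y$.

**Lemma 3.1 (Resampling inequality).** *Let $b\in\mathcal P$. Then $g_i(b)\ge0$ and $\sum_ib_ig_i(b)=kt$. Whenever $b^{i\to y}\in\mathcal P$,*
$$\mathsf D(b^{i\to y})\le\mathsf D(b)\big(1+(y-b_i)g_i(b)\big).\tag{3.1}$$
*Consequently, if $Y$ is a finitely supported random variable of mean zero, and $b^{i\to Y}\in\mathcal P$ almost surely for every $i$, then*
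$$\sum_{i=1}^k\mathbb E\,\mathsf D(b^{i\to Y})\le k(1-t)\,\mathsf D(b).\tag{3.2}$$

*Proof.* Positivity of $R$ gives $g_i\ge0$, and $\sum_ib_ig_i=T(R\Gamma(b))=T(P)=kt$. Differentiation gives
$$\partial_i\log\mathsf D=T(RE_{ii})=g_i,\qquad\partial_i^2\log\mathsf D=-T(RE_{ii}RE_{ii})=-\tau(R_{ii}^2).$$
Hence $\partial_i^2\mathsf D=\mathsf D\,\big(\tau(R_{ii})^2-\tau(R_{ii}^2)\big)\le0$. The segment from $b$ to $b^{i\to y}$ lies in $\mathcal P$, so (3.1) is the tangent-line inequality for a concave function. Averaging it over $y=Y$ and summing over $i$ gives (3.2). ∎

### 3.2 A bound by the zeros of a polynomial

**Theorem 3.2 (Exact bound).** *Let $1\le n\le kt$ and $1\le j\le k$ be integers, and let $\zeta$ be the largest zero of $\frac{d^{k-n}}{dz^{k-n}}\big[z^{k-j}(z-1)^j\big]$. Then*
$$\max_{|J|=j}h_P(E_J)\ge\zeta .$$

*Proof.* By Rolle's theorem, all the zeros lie in $[0,1]$. Suppose that the maximum is less than $\zeta$. Then $0<\zeta\le1$, and $b_J:=\zeta\mathbf 1-\mathbf 1_J$ belongs to $\mathcal P$ whenever $|J|\le j$.

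Let $e_n$ be the $n$-th elementary symmetric polynomial. For $|J|=j$, the polynomial in the statement equals $(k-n)!\,e_n(z\mathbf 1-\mathbf 1_J)$, so $e_n(b_J)=0$. On the other hand, $e_n(b_\emptyset)>0$. Let $j'\in[1,j]$ be the least size at which $e_n(b_J)\le0$, and put
$$M=\max_{|J|\le j'}\frac{e_n(b_J)}{\mathsf D(b_J)}>0,\qquad\phi=M\mathsf D-e_n .$$
Then $\phi(b_J)\ge0$ for $|J|\le j'$, with equality at some $J$ of size less than $j'$.

Let $Y$ equal $\zeta-1$ with probability $\zeta$, and $\zeta$ otherwise. It has mean zero. Since $e_n$ is multi-affine,
$$\sum_i\mathbb E\,e_n(b^{i\to Y})=(k-n)e_n(b).$$
If $|J|<j'$ and $\phi(b_J)=0$, then (3.2) gives
$$\sum_i\mathbb E\,\phi(b_J^{i\to Y})\le(n-kt)\,e_n(b_J)\le0 .$$
Every term on the left is nonnegative, so $\phi(b_{J\cup\{i\}})=0$ for all $i$. Repeating this step, we reach a set of size $j'$ with $e_n(b_J)=M\mathsf D(b_J)>0$. This contradicts the choice of $j'$. ∎

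For a subspace, $h_P(E_J)$ is attained at a unit vector of $W$, whose top $j$ Schmidt coefficients then have at least this weight. This proves Theorem 1.1(2).

## 4 The output body and its free lower bound

We now pass from projections to arbitrary observables.

**Theorem 4.1 (Alon–Boppana bound).** *There is an absolute constant $C$ such that every projection $P$ of relative dimension $t$ satisfies*
$$\Big\{\sigma\in\mathcal D_k:\ \operatorname{Tr}\sqrt\sigma\ge\sqrt{k(1-t)}+C\Big\}\subseteq\widehat{\mathcal O}_P .\tag{4.1}$$
*Moreover, for every $A=A^*$ with $\|A\|\le1$,*
$$\max_Uh_P(UAU^*)\ge h_{k,t}(A)-\frac C{t\sqrt k},\tag{4.2}$$
*and for Haar-distributed $U$,*
$$\mathbb E\,h_P(UAU^*)\ge h_{k,t}(A)-C\,\frac{t^{-1}+\sqrt{\log k}}{\sqrt k}.\tag{4.3}$$

By (4.3) and (F4), the free lower bound holds in most directions of each unitary orbit, up to a slightly larger error.

### 4.1 A criterion in terms of test functions

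Let $\Sigma$ be a finite alphabet, let $\beta\in\mathbb R^\Sigma$, and let $\lambda$ be a probability vector on $\Sigma$ with $\sum_a\lambda_a\beta_a=0$. For a word $x\in\Sigma^k$, put $\beta(x)=(\beta_{x_1},\dots,\beta_{x_k})$. Call $x$ *interior* if $\beta(x')\in\mathcal P$ for every word $x'$ that differs from $x$ in at most one position.

For $v\in\Sigma^{k-1}$, let $v_{i,a}$ be the word obtained by inserting the letter $a$ at position $i$. Define
$$S:\ell_2(\Sigma^k)\to\ell_2([k]\times\Sigma^{k-1}),\qquad(S\psi)(i,v)=\sum_a\sqrt{\lambda_a}\,\psi(v_{i,a}).$$
The Cauchy–Schwarz inequality gives $\|S\|\le\sqrt k$.

**Lemma 4.2 (Test functions).** *If a real function $\psi$ is supported on interior words, then $\|S\psi\|\le\sqrt{k(1-t)}\,\|\psi\|$.*

*Proof.* Abbreviate $\mathsf D(\beta(x))$ to $\mathsf D(x)$. Fix $(i,v)$ such that $\psi(v_{i,a})\ne0$ for some $a$. Then $\mathsf D(v_{i,a})$ is defined for every $a$, and
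$$(S\psi)(i,v)^2\le\Big(\sum_a\lambda_a\mathsf D(v_{i,a})\Big)\sum_{a'}\frac{\psi(v_{i,a'})^2}{\mathsf D(v_{i,a'})}.$$
Summing over all such $(i,v)$ yields
$$\|S\psi\|^2\le\sum_{x\in\operatorname{supp}\psi}\frac{\psi(x)^2}{\mathsf D(x)}\sum_{i,a}\lambda_a\mathsf D(x^{i\to a}).$$
By (3.2), the inner sum is at most $k(1-t)\mathsf D(x)$. ∎

For $\Sigma=[k]$, a constant unit vector $\psi$ has $\|S\psi\|=\sum_a\sqrt{\lambda_a}$. Our task is to come within an additive constant of this value while staying on interior words.

### 4.2 Construction of the test function

We first work with letter counts. For a finitely supported function $\varphi$ of $m=(m_1,m_2,\dots)$, where the $m_j$ are nonnegative integers, define
$$(a_j\varphi)(m)=\sqrt{m_j+1}\,\varphi(m+\mathbf e_j).$$

**Lemma 4.3 (A function on ballot sequences).** *There is an absolute constant $C_0$ with the following property. For every $k$, there is a unit vector $\varphi\ge0$ on $\mathbb Z_{\ge0}^k$, supported on*
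$$\{m:\ m_1+\dots+m_j\le j-1\ \text{ for all }j\le k\},\tag{4.4}$$
*such that $\langle\varphi,a_j\varphi\rangle\ge1-\delta_j$ for numbers $\delta_j\ge0$ with $\sum_j\delta_j^2\le C_0^2$.*

*Proof.* Divide the positive integers into consecutive blocks, giving block $p$ length $\ell_p=p^4$. Put
$$w_p=\lceil p^{4/3}\rceil,\qquad s_p=w_1+\dots+w_{p-1}.$$
On block $p$, we construct a nonnegative unit vector $\varphi_p$ supported on count vectors with two properties:

1. the total count is at most $\ell_p-w_p$;
2. for each $1\le i\le\ell_p$, the first $i$ counts sum to at most $i+s_p-1$.

Any concatenation of such count vectors satisfies the inequalities in (4.4). The zero vector has both properties. For $p$ below an absolute constant $p_0$, let $\varphi_p$ be its indicator and set $\delta_j=1$ on the block.

For $p\ge p_0$, write $\ell=\ell_p$ and $w=w_p$. Choose a random total $M$ with distribution
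$$q(\ell-2w+r)=\frac2{w+1}\sin^2\frac{\pi r}{w+1},\qquad1\le r\le w,$$
and throw $M$ balls independently and uniformly into the $\ell$ sites. Let $\phi$ be the square root of the resulting law of the counts. Property 1 always holds. The multinomial formula gives, for each site $j$,
$$\langle\phi,a_j\phi\rangle=\sum_M\sqrt{\frac{M+1}\ell}\,\sqrt{q(M)q(M+1)}\ \ge\ \Big(1-\frac{2w}\ell\Big)\cos\frac\pi{w+1}.$$

Given $M$, the sum of the first $i$ counts is binomial with mean at most $i$. By Hoeffding's inequality and a union bound, property 2 fails with probability at most
$$\eta_p=\ell\,e^{-2s_p^2/\ell}.$$
Since $s_p\ge\frac37(p-1)^{7/3}$, the numbers $\eta_p$ decay faster than every power of $p$. We choose $p_0\geq 2$ so that $\eta_p<1$ for $p\ge p_0$.

Restrict $\phi$ to the count vectors with property 2. This changes $\phi$ by at most $\sqrt{\eta_p}$ in norm. On functions supported on totals at most $\ell$, the operator $a_j$ has norm at most $\sqrt\ell$. The restriction therefore lowers $\langle\phi,a_j\phi\rangle$ by at most $2\sqrt{\ell\eta_p}$, and normalizing cannot lower it further. The resulting vector $\varphi_p$ satisfies $\langle\varphi_p,a_j\varphi_p\rangle\ge1-\delta_j$ with
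$$\delta_j=\frac{2w}\ell+\frac{\pi^2}{2w^2}+2\sqrt{\ell\eta_p}=O(p^{-8/3}).$$
The sum $\sum_j\delta_j^2$ over all sites is finite, because $\sum_pp^4p^{-16/3}<\infty$.

Finally, take the tensor product of the $\varphi_p$ over the blocks that meet $[k]$. Its square is a probability distribution. Let $\varphi$ be the square root of its marginal on the first $k$ sites. By Cauchy–Schwarz, this last step cannot decrease $\langle\varphi,a_j\varphi\rangle$ for $j\le k$. ∎

**Proposition 4.4 (Positivity on an orbit).** *Let $b\in\mathbb R^k$, and let $\lambda$ be a probability vector with $\sum_j\lambda_jb_j=0$. Suppose that one of the following holds:*

*(a) every permutation of $b$ belongs to $\mathcal P$;*

*(b) for Haar-distributed $U$, the operator $\Gamma(U\operatorname{diag}(b)U^*)$ is positive and invertible with probability at least $1-k^{-4}$.*

*Then $\sum_j\sqrt{\lambda_j}\le\sqrt{k(1-t)}+C_0+1$.*

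*Proof.* Relabel so that $b_1\le\dots\le b_k$. Take $\Sigma=[k+1]$, with $\beta_j=b_j$ for $j\le k$, and set $\beta_{k+1}=b_k$ and $\lambda_{k+1}=0$. For a word $x$, let $m(x)\in\mathbb Z_{\ge0}^k$ record the counts of the letters $1,\dots,k$. With $\varphi$ from Lemma 4.3, define
$$\psi(x)=\varphi(m(x))\binom k{m(x)}^{-1/2},\qquad\binom km=\frac{k!}{m_1!\cdots m_k!\,(k-|m|)!}.$$
Then $\|\psi\|=1$. Group the words $v\in\Sigma^{k-1}$ by their counts, and use $\binom k{m+\mathbf e_j}=\frac k{m_j+1}\binom{k-1}m$. This gives
$$\|S\psi\|=\Big\|\sum_j\sqrt{\lambda_j}\,a_j\varphi\Big\|\ge\sum_j\sqrt{\lambda_j}\,\langle\varphi,a_j\varphi\rangle\ge\sum_j\sqrt{\lambda_j}-C_0 .\tag{4.5}$$
The last step is Cauchy–Schwarz, with $\sum_j\lambda_j=1$.

Let $x'$ differ in at most one position from a word in the support of $\psi$. By (4.4), at most $j$ letters of $x'$ are $\le j$, for each $j\le k$. Its $i$-th smallest letter is therefore at least $i$. Hence $\beta(x')$ dominates a permutation of $b$ coordinatewise.

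In case (a), it follows that $\psi$ is supported on interior words. Lemma 4.2 and (4.5) give the conclusion.

In case (b), replace $P$ by $(U^*\otimes1)P(U\otimes1)$. By invariance of Haar measure, each $\beta(x')$ as above lies outside the corresponding cone with probability at most $k^{-4}$. Let $\psi_U$ be the restriction of $\psi$ to the words that are interior for this cone. Each word has $k^2+1$ neighbors, counting itself, so
$$\mathbb E\|\psi-\psi_U\|^2\le(k^2+1)k^{-4}\le1/k .$$
Choose $U$ with $\|\psi-\psi_U\|^2\le1/k$. Lemma 4.2 and $\|S\|\le\sqrt k$ give
$$\|S\psi\|\le\|S\psi_U\|+1\le\sqrt{k(1-t)}+1 .$$
Now apply (4.5). ∎

### 4.3 Proof of Theorem 4.1

Put $C_1=C_0+2$. We use the following consequence of concavity: if $\lambda$ is the diagonal of a state $\sigma$ in any orthonormal basis, then $\sum_j\sqrt{\lambda_j}\ge\operatorname{Tr}\sqrt\sigma$.

Suppose that $\sigma\notin\widehat{\mathcal O}_P$. By separation, there is a Hermitian $B$ with
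$$\operatorname{Tr}(B\sigma)=0<\min_{\rho\in\widehat{\mathcal O}_P}\operatorname{Tr}(B\rho).$$
Thus $\Gamma(UBU^*)$ is positive and invertible for every $U$. Apply Proposition 4.4(a) to the eigenvalues of $B$ and the diagonal of $\sigma$ in an eigenbasis of $B$. It gives $\operatorname{Tr}\sqrt\sigma<\sqrt{k(1-t)}+C_1$, which proves (4.1).

For the support functions, put $s=2C_1/(t\sqrt k)$. We may assume $s<1$, since otherwise (4.2) and (4.3) are trivial for $C\ge4C_1$. Choose $\rho\in\mathcal K_{k,t}$ attaining $h_{k,t}(A)$, and set $\sigma=(1-s)\rho+sI_k/k$. By concavity and the inequality $1-\sqrt{1-t}\ge t/2$,
$$\operatorname{Tr}\sqrt\sigma\ge\sqrt{k(1-t)}+C_1,\qquad\operatorname{Tr}(A\sigma)\ge h_{k,t}(A)-2s .$$
Hence $\sigma\in\widehat{\mathcal O}_P$, which proves (4.2).

Finally, let $b$ be the eigenvalue vector of $\operatorname{Tr}(A\sigma)I_k-A$, and let $\lambda$ be the diagonal of $\sigma$ in a corresponding eigenbasis. The conclusion of Proposition 4.4 fails for this pair, so hypothesis (b) fails. That is,
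$$\Pr\{h_P(UAU^*)\ge\operatorname{Tr}(A\sigma)\}>k^{-4}.$$
The function $U\mapsto h_P(UAU^*)$ is $2$-Lipschitz. By (F4),
$$\operatorname{Tr}(A\sigma)\le\mathbb E\,h_P(UAU^*)+\sqrt{\frac{4\log k}{c_0k}},$$
and (4.3) follows. ∎

### 4.4 Consequences and sharpness

**Corollary 4.5 (Optimality of the free body).** *Every point of $\mathcal K_{k,t}$ lies within trace-norm distance $C/(t\sqrt k)$ of $\widehat{\mathcal O}_P$. If $f$ is convex, unitarily invariant, and $1$-Lipschitz on $\mathcal D_k$ for the trace norm, then*
$$\max_{\mathcal K_{k,t}}f-\frac C{t\sqrt k}\ \le\ \max_{\mathcal O_P}f\ \le\ \max_{\mathcal K_{k,t}}f+\operatorname{err}(P).$$

*Proof.* The first assertion is the dual form of (4.2). The left inequality follows because $f$ has the same maximum on $\mathcal O_P$ and on $\widehat{\mathcal O}_P$. The right inequality follows from the definition of $\operatorname{err}$. ∎

Together with (F2), this shows that Haar-random subspaces and permutation subspaces are optimal for all such $f$ simultaneously. Here $t$ is fixed, and rational in the permutation case, and we let $d\to\infty$ before $k\to\infty$.

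For example, every subspace of relative dimension $t$ has a reduced state with
$$\tfrac12\|\rho-I_k/k\|_1\ge\sqrt t-o(1)\qquad(k\to\infty,\ t\in(0,1)\text{ fixed}).$$
To see this, apply (4.2) to a projection of rank $\lfloor uk\rfloor$ with $u=(1-\sqrt t)/2$, for which $z_+(u)-u=\sqrt t$. The constant is sharp, since the Fuchs–van de Graaf inequality bounds this distance by $\sqrt t$ on $\mathcal K_{k,t}$.

**Corollary 4.6 (Preparing a state in a subspace).** *Let $\chi\in\mathbb C^k\otimes\mathbb C^k$ be a unit vector with reduced state $\sigma$. Then LOCC can convert $\chi$ with certainty into a vector of $W$, depending on the outcome, if and only if $\sigma\in\widehat{\mathcal O}_W$. In particular, the conversion is possible whenever*
$$\operatorname{Tr}\sqrt\sigma\ge\sqrt{\operatorname{codim}(W)/d}+C .$$

*Proof.* The body $\widehat{\mathcal O}_W$ consists of the mixtures $\sum_ap_aU_a\rho_aU_a^*$, where $\rho_a$ is the reduced state of a unit vector $\phi_a\in W$. By Ky Fan's inequality, the spectrum of such a mixture is majorized by $\sum_ap_a\lambda^\downarrow(\phi_a)$. Conversely, Birkhoff's theorem shows that every state with such a spectrum is a mixture of this form. Now apply (F5) and (4.1). ∎

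**Remark 4.7 (The error term is necessary).** Let $W$ be the antisymmetric subspace of $\mathbb C^k\otimes\mathbb C^k$, so that $k(1-t)=(k+1)/2$. Every output has largest eigenvalue at most $1/2$, and hence so does every element of $\widehat{\mathcal O}_W$. In contrast,
$$h_{k,t}(E_{11})=\tfrac12+(1+o(1))k^{-1/2}.$$
Thus the order of the error in (4.2) is optimal.

Next, take spectra $(a,\frac{1-a}{k-1},\dots,\frac{1-a}{k-1})$ with $a\downarrow1/2$. They lie outside $\widehat{\mathcal O}_W$, and $\operatorname{Tr}\sqrt\sigma\to\sqrt{1/2}+\sqrt{(k-1)/2}$. So (4.1) requires $C\ge1/\sqrt2$. Tensoring $W$ with a full matrix space on the environment side gives the same example with arbitrarily large $d$.

## 5 Admissibility and asymptotic freeness

Admissibility controls only the top of each spectrum. We now show that, for projections, it determines the whole spectral distribution when $k$ is large.

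**Theorem 5.1 (Rigidity).** *Let $P_k\in M_k\otimes\mathcal N_k$ be projections of relative dimension $t_k\to t\in(0,1)$, with $\operatorname{err}(P_k)\to0$ as $k\to\infty$. Let $J_k$ be a uniformly random subset of $[k]$ of prescribed size $j_k$, where $j_k/k\to u\in[0,1]$. Then, for every $r\ge1$,*
$$(\operatorname{tr}_k\otimes\tau)\big((P_k(E_{J_k}\otimes1))^r\big)\longrightarrow\varphi\big((pq)^r\big)$$
*in probability, where $p,q$ are free projections of traces $t,u$.*

*Proof.* **Step 1: the limiting log-determinant.** Put
$$\Omega=\{(u,z):\ 0\le u<1-t,\ z>z_+(u)\},\qquad L_k(j/k,z)=\frac1k\,\mathbb E_{|J|=j}\log\mathsf D(z\mathbf 1-\mathbf 1_J),$$
and interpolate linearly in $u$. By the hypothesis and (F1), on each compact subset of $\Omega$ these functions are defined for large $k$, and $\|R\|$ is uniformly bounded there.

We have $\partial_i\log\mathsf D=\tau(R_{ii})$ and $\partial_iT(R)=-\tau((R^2)_{ii})$. Hence $L_k$ and $G_k:=\partial_zL_k$ are locally Lipschitz, uniformly in $k$. Along a subsequence, they converge locally uniformly to $L$ and $G=\partial_zL$, with $L(0,z)=t\log z$.

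**Step 2: two differential inequalities.** At $u=j/k$, let $g_+$ be the mean of $g_i$ over $J$ and $i\notin J$. Let $g_-$ be the corresponding mean over $i\in J$. The definition of $G_k$ and Lemma 3.1 give
$$(1-u)g_++ug_-=G_k,\qquad(1-u)zg_++u(z-1)g_-=t_k .$$
In the limit, therefore,
$$g_+=\frac{t+(1-z)G}{1-u},\qquad g_-=\frac{zG-t}u\ \ge0 .\tag{5.1}$$

Apply (3.1) to adding an element to $J$ and to removing one, and use Jensen's inequality. We obtain
$$k\big[L_k(u+\tfrac1k,z)-L_k(u,z)\big]\le\log(1-g_+),\qquad k\big[L_k(u-\tfrac1k,z)-L_k(u,z)\big]\le\log(1+g_-).$$
Thus, for every $z$ and almost every $u>0$ with $(u,z)\in\Omega$,
$$-\log(1-g_+)\le-\partial_uL\le\log(1+g_-).\tag{5.2}$$

By continuity, $(1-g_+)(1+g_-)\ge1$ at every point of $\Omega$ with $u>0$. Substituting (5.1) shows that this inequality says exactly that the quadratic (2.1) is nonpositive at $G$. Hence
$$G_-\le G\le G_+\qquad\text{for }u>0,\ z_+(u)<z<1 .\tag{5.3}$$

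**Step 3: comparison with the free model.** Projections of trace $t$ that are free from $M_k$ also satisfy the hypothesis. Mark their limiting quantities with a superscript $0$. By (F3), $G^0=G_-$, so $(1-g_+^0)(1+g_-^0)=1$. Both inequalities in (5.2) are therefore equalities for $L^0$.

Put $\xi=L-L^0$, and restrict to $z<1$. By (5.1) and (5.3), $g_\pm\ge g_\pm^0$. Subtracting the two versions of (5.2), and using $g_-^0\ge0$, gives
$$\partial_z\xi\ge0,\qquad0\le-\partial_u\xi\le\log\Big(1+\frac{G_+-G_-}u\Big).\tag{5.4}$$
Since $\xi(0,z)=0$, it follows that $\xi\le0$.

For the reverse inequality, we travel along the spectral edge, where $G_+$ and $G_-$ coincide. Fix $u_1\in(0,1-t)$ and $z_1\in(z_+(u_1),1)$, and let $\epsilon>0$ be small. In the band
$$0\le u\le u_1,\qquad z_+(u)+\epsilon\le z\le z_+(u)+2\epsilon,$$
we have $G_+-G_-\le C'\sqrt\epsilon$, where $C'$ does not depend on $\epsilon$.

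The function $z_+$ is continuous and increasing. So a finite staircase inside the band, moving only up and to the right, joins $u=0$ to $u=u_1$. Extend it upward to $(u_1,z_1)$. Integrating (5.4) along this path yields
$$\xi(u_1,z_1)\ge-\int_0^{u_1}\log\Big(1+\frac{C'\sqrt\epsilon}u\Big)du .$$
The right side tends to zero as $\epsilon\downarrow0$. Hence $\xi=0$ and $G=G_-$, for every subsequential limit.

**Step 4: moments.** The function $G_k(j/k,\cdot)$ is the Cauchy transform of the mean spectral measure of $\Gamma(E_J)$, normalized to have mass $t_k$. For $0<u<1-t$, it converges to the free Cauchy transform on an interval to the right of the supports. The mean spectral measures therefore converge, and so do their moments.

The mean $r$-th moment is a polynomial of degree at most $r$ in $j/k$. Indeed, $s$ given indices all lie in $J$ with probability
$$\frac{j(j-1)\cdots(j-s+1)}{k(k-1)\cdots(k-s+1)}.$$
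The free moment is also a polynomial of degree at most $r$ in $u$. By interpolation, convergence for $0<u<1-t$ extends to all $u\in[0,1]$.

Finally, exchanging one element of $J$ changes the $r$-th moment by at most $2r/k$. The bounded-differences inequality for random permutations gives convergence in probability. ∎

These moments and the two traces determine the joint distribution of a pair of projections. This proves Theorem 1.1(3).

## 6 The minimum output entropy

Theorem 4.1 gives no information for very small $t$. In that range we vary the determinant over a Euclidean sphere instead.

**Proposition 6.1 (Hilbert–Schmidt radius).** *For every projection $P$ of relative dimension $t$,*
$$\omega:=\max_{\rho\in\mathcal O_P}\sqrt k\,\|\rho-I_k/k\|_2\ \ge\ \frac{2(k\sqrt t-1)}{k+2}.$$

*Proof.* Let $\mathbb S$ be the sphere of traceless Hermitian matrices with $\operatorname{tr}_kA^2=1$. Then $\|\Gamma(A)\|\le\omega$ on $\mathbb S$. Put
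$$\epsilon=\sqrt{1+\omega^2}/k,\qquad z=\omega+\epsilon,\qquad\tau_P=T/(kt).$$
Choose $A\in\mathbb S$ minimizing $\tau_P\log(z-\Gamma(A))$. Write $R=(z-\Gamma(A))^{-1}$ and $g=\tau_P(R)>0$.

Let $X\in\mathbb S$ be orthogonal to $A$. The second derivative along $A\cos\theta+X\sin\theta$ is nonnegative at $\theta=0$. Hence
$$zg-1=\tau_P(R\Gamma(A))\ge\tau_P\big((R\Gamma(X))^2\big)\ge0 .\tag{6.1}$$

Complete $I_k,A$ to a Hermitian basis $(X_a)$ of $M_k$ that is orthonormal for $\operatorname{tr}_k$. Since $\sum_aX_a\otimes X_a=k\sum_{i,j}E_{ij}\otimes E_{ji}$,
$$\sum_a\tau_P\big((R\Gamma(X_a))^2\big)=\frac1t\,\tau\Big(\big(\textstyle\sum_iR_{ii}\big)^2\Big)\ge\frac{T(R)^2}t=k^2tg^2 .$$
The terms for $I_k$ and $A$ contribute at most $(1+\omega^2)g/\epsilon$, because $\|R\|\le1/\epsilon$. Bound each remaining term by (6.1), and divide by $k^2g$. This gives
$$z+\frac{1+\omega^2}{k^2\epsilon}\ge tg+\frac1g\ge2\sqrt t .$$
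The left side equals $\omega+\frac2k\sqrt{1+\omega^2}$, which is at most $\omega+\frac2k(1+\omega)$. Rearranging proves the claim. ∎

**Theorem 6.2 (Optimal entropy deficit).** *Let $k\to\infty$, with $t=t_k$. Suppose that either (a) $k^2t\to\infty$ and $kt\to0$, or (b) $kt\to\infty$. Then, uniformly over projections $P$ of relative dimension $t$,*
$$\log k-H_{\min}(P)\ge(1-o(1))\big(\log k-H^*(k,t)\big).$$
*In case (a), $\log k-H^*(k,t)=(2+o(1))t$.*

*Proof.* (a) For a state $\rho$, put $Y=k\rho-I_k$. If $\operatorname{tr}_kY^2=O(t)$, then $\|Y\|=O(\sqrt{kt})\to0$. In that case,
$$\log k-H(\rho)=\operatorname{tr}_k\big[(1+Y)\log(1+Y)-Y\big]=\big(\tfrac12+o(1)\big)\operatorname{tr}_kY^2 .\tag{6.2}$$

By Proposition 6.1, some output has $\operatorname{tr}_kY^2\ge(4-o(1))t$. Mix it with $I_k/k$ until equality holds; this does not decrease its entropy. Then (6.2) gives
$$\log k-H_{\min}(P)\ge(2-o(1))t .$$
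In particular, this bound holds for the free model.

Conversely, for $\rho\in\mathcal K_{k,t}$, put $Z=\sqrt{k\rho}-I_k$. By (1.1),
$$\operatorname{tr}_kZ^2\le2-2\sqrt{1-t}=(1+o(1))t,$$
so $\|Z\|\to0$. Since $Y=Z(2+Z)$, we have $\operatorname{tr}_kY^2\le(4+o(1))t$. Now (6.2) gives $\log k-H^*(k,t)\le(2+o(1))t$.

(b) This case is elementary. Some $i$ has $\tau(P_{ii})\ge t$, so some output has an eigenvalue at least $t$. Its entropy deficit is at least $\delta(t)$, where
$$\delta(a)=a\log(ka)+(1-a)\log\frac{1-a}{1-1/k}.$$
By (F1), the free deficit is $\delta(a)$ for some $a$ with $t\le a\le(\sqrt t+k^{-1/2})^2$. Thus $a/t\to1$. Since $|\delta(a)-a\log(ka)|\le a$ for $a\ge1/k$, it follows that $\delta(a)/\delta(t)\to1$. ∎

**Remark 6.3 (Range of validity).** The lower restriction on $t$ in (a) cannot be dropped. Let $\chi\in\mathbb C^k\otimes\mathbb C^k$ be maximally entangled, and take $W=\chi\otimes\mathbb C^{d'}$, with the last factor in the environment. Then $t=k^{-2}$ and every output is maximally mixed. The bound in Proposition 6.1 vanishes at exactly this value of $t$.

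## References

1. P. Hayden, D. Leung, A. Winter, Aspects of generic entanglement, *Comm. Math. Phys.* 265 (2006).
2. M. B. Hastings, Superadditivity of communication capacity using entangled inputs, *Nature Physics* 5 (2009).
3. G. Aubrun, S. Szarek, E. Werner, Hastings's additivity counterexample via Dvoretzky's theorem, *Comm. Math. Phys.* 305 (2011).
4. S. Belinschi, B. Collins, I. Nechita, Eigenvectors and eigenvalues in a random subspace of a tensor product, *Invent. Math.* 190 (2012).
5. S. Belinschi, B. Collins, I. Nechita, Almost one bit violation for the additivity of the minimum output entropy, *Comm. Math. Phys.* 341 (2016).
6. B. Collins, M. Fukuda, I. Nechita, On the convergence of output sets of quantum channels, *J. Operator Theory* 73 (2015).
7. B. Lovitz, P. Wu, Superadditivity of classical communication over quantum channels via random and deterministic permutations, arXiv:2608.25961.
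8. C. Bordenave, B. Collins, Eigenvalues of random lifts and polynomials of random permutation matrices, *Ann. of Math.* 190 (2019).
9. R. O'Donnell, X. Wu, Explicit near-fully X-Ramanujan graphs, *FOCS* (2020).
10. G. Zhen, C. Zhu, R. Chen, X. Wang, Deterministic minimum-output-entropy nonadditivity via Haagerup's inequality and near-free permutation representations, arXiv:2608.31081.
11. L. Shou, A. V. Gorshkov, A constructive violation of additivity of minimum output von Neumann entropy, arXiv:2609.23946.
12. J. Wang, Unbounded Holevo additivity gaps in finite dimensions, arXiv:2609.18222.
13. A. Nilli, On the second eigenvalue of a graph, *Discrete Math.* 91 (1991).
14. M. Abért, Y. Glasner, B. Virág, The measurable Kesten theorem, *Ann. Probab.* 44 (2016).
15. T. Cubitt, A. Montanaro, A. Winter, On the dimension of subspaces with bounded Schmidt rank, arXiv:0706.0705.
16. N. Johnston, D. W. Kribs, A family of norms with applications in quantum information theory, arXiv:0909.3907.
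17. M. Fukuda, C. King, Entanglement of random subspaces via the Hastings bound, arXiv:0907.5446.
18. M. B. Hastings, Random unitaries give quantum expanders, *Phys. Rev. A* 76 (2007).
19. L. Gurvits, Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials, *Electron. J. Combin.* 15 (2008).
20. A. Marcus, D. Spielman, N. Srivastava, Interlacing families III: sharper restricted invertibility estimates, *Israel J. Math.* 247 (2022).
21. M. Haikin, R. Zamir, M. Gavish, Random subsets of structured deterministic frames have MANOVA spectra, *Proc. Natl. Acad. Sci. USA* 114 (2017).
22. J. Friedman, J.-P. Tillich, Generalized Alon–Boppana theorems and error-correcting codes, *SIAM J. Discrete Math.* 19 (2005).
23. M. Navon, A. Samorodnitsky, Linear programming bounds for codes via a covering argument, *Discrete Comput. Geom.* 41 (2009).
24. R. McEliece, E. Rodemich, H. Rumsey, L. Welch, New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities, *IEEE Trans. Inform. Theory* 23 (1977).
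25. D. Voiculescu, K. Dykema, A. Nica, *Free Random Variables*, AMS, 1992.
26. E. Meckes, M. Meckes, Spectral measures of powers of random matrices, *Electron. Commun. Probab.* 18 (2013).
27. D. Jonathan, M. B. Plenio, Minimal conditions for local pure-state entanglement manipulation, *Phys. Rev. Lett.* 83 (1999).
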